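# The Price of Unknown Tenant Lifetimes: A Sharp 2 ln K Compute Threshold for Multi-Tenant Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

A server that personalizes $K$ adapters serves all of them in every round but can train only one. Training has diminishing returns, and its benefit ends when a tenant leaves or its data shift. We ask how much compute an online scheduler needs to serve as well as a planner who knows every learning curve and every lifetime. The answer is $2\ln K\pm O(\ln\ln K)$ times the planner's compute. Above this threshold, a deterministic scheduler that observes only noisy training losses and announced changes has regret $\tilde O(\sqrt{MT})$ over $T$ rounds and $M$ tenant segments. It switches training targets only $\tilde O(M)$ times. Below the threshold, every scheduler has linear regret, even if it is told the curves. At equal compute, the optimal competitive ratio is $(2+o(1))\ln K$, and this remains attainable when changes are never announced. The scheduler divides compute in proportion to training already received times current marginal gain. Maximizing marginal gain alone can be arbitrarily bad with two tenants. The constant 2 is that of the Hardy–Knopp inequality for harmonic means.

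## 1 Introduction

Li et al. [2026] model multi-tenant LoRA fine-tuning as a *piecewise-converging* bandit. Each of $K$ slots holds an adapter whose gains shrink with training, and tenant replacement or drift restarts the slot. Their scheduler, WCA-UCB, aims to maximize the sum of marginal gains.

Their experiments track two further quantities: cumulative average perplexity and the number of training-target switches. These describe what users and operators experience, and neither comes with a guarantee. Cumulative loss also poses a different problem from total gain. An update improves every later round of its tenant's stay, so it is worth its gain *multiplied by the tenant's remaining lifetime*. The first factor can be estimated. The second is revealed only when it is too late to use.

We determine the cost of this uncertainty for arbitrary lifetimes and arbitrary concave learning curves. Round-robin matches a clairvoyant planner if it has $K$ times the planner's compute. To our knowledge, no better guarantee was available.

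This paper contributes: (1) a scheduler that needs only $(2+o(1))\ln K$ times the planner's compute and makes polylogarithmically many switches per segment; (2) lower bounds that match this threshold, including its leading constant, and match the regret rate up to logarithms; (3) the same guarantee with a single train-ready adapter and loading delays, which addresses the joint admission and scheduling problem raised by Li et al.; and (4) the optimal competitive ratio without any change detection.

## 2 Related Work

**Scheduling training for served quality.** Ease.ml [Li et al., 2018] charges every user for its current model in every round, in a model-selection problem with a fixed set of users. Ekya [Bhardwaj et al., 2022] schedules edge retraining heuristically, and Cai et al. [2024] give a competitive analysis of retraining versus inference for one model. The closest objective is that of Beytur et al. [2025], who minimize time-averaged loss under convex loss curves and sudden resets. They treat one model with i.i.d. concept durations of known distribution. Here $K$ models compete, and neither curves nor durations follow a known law.

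**Bandits and online commitment.** Seznec et al. [2020] show that combining rested and restless decay can force linear regret. Improving bandits have competitive ratio $\tilde\Theta(\sqrt K)$ [Blum and Ravichandran, 2025]. In both settings only the pulled arm pays. The nearest precedent for our logarithm is Awerbuch et al. [1996], who commit to an option of unknown future performance at a logarithmic loss. We must handle unknown values and time scales, repeated arrivals and saturation together.

**Borrowed tools.** Comparison with a slower optimum is due to Kalyanasundaram and Pruhs [2000]. Multiplicative growth from a $1/K$ seed is standard in online covering [Buchbinder and Naor, 2009], and our shares resemble proportional response [Wu and Zhang, 2007]. Optimistic slopes from adjacent windows appear in Metelli et al. [2022]. Our rounding is in the spirit of cup games [Dietz and Sleator, 1987]. Lemma 1 is a maximal form of an inequality of Knopp [1928], and the associated one-sided operator was studied by Cruz-Uribe et al. [1995]. We prove that lemma for completeness and do not claim it as new.

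## 3 Preliminaries & Problem Formulation

### 3.1 System Abstraction: Slots and Segments

There are $K\ge2$ slots and $T$ rounds. The timeline of each slot is partitioned into *segments*, with $M$ segments in total. Boundaries are arbitrary and need not align across slots. The instance is fixed in advance and hidden from the scheduler. Unless stated otherwise, the start of a segment is announced when it occurs.

### 3.2 Bandit Formulation

**Action and observation.** In round $t$ the scheduler updates one slot $I_t$. Let $n_i(t)$ count the updates that slot $i$ received in its current segment before round $t$. An adapter's *quality* is a reference loss minus the adapter's loss.

**Assumption 1** (Piecewise convergence)**.** *Each segment has an unknown non-decreasing quality curve $f:\{0,1,\dots\}\to[0,1]$ whose gains $g(n)=f(n+1)-f(n)$ are non-increasing.*

We extend $f$ by linear interpolation and write $f_{i,t}$ for the curve in slot $i$ at time $t$.

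**Assumption 2** (Noisy feedback)**.** *The update in round $t$ reveals $f_{I_t,t}(n_{I_t}(t))+\xi_t$, where $\xi_t$ is centered and $B$-sub-Gaussian given the past and $I_t$.*

**Objective.** The *served quality* of a schedule is

$$V=\frac1K\sum_{t=1}^T\sum_{i=1}^K f_{i,t}(n_i(t)).$$

A difference in $V$ between two schedules is exactly a difference in cumulative slot-averaged loss, or log-perplexity.

**Benchmark.** For $\sigma\ge1$, let $\mathrm{OPT}_\sigma$ be the largest served quality of a planner who knows the instance and may distribute $1/\sigma$ of an update per round, fractionally. The scheduler thus has $\sigma$ times the planner's compute. Its *regret* is $\mathrm{OPT}_\sigma-V$.

**Remark 1.** The oracle of Li et al. [2026] earns an ascending-phase reward in every round, which no schedule can do once all adapters have saturated. We compare with realizable allocations and do not use their regret bound. We set their per-update penalty to its experimental default of zero and account for compute through $\sigma$.

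## 4 Methodology

The *Proportional Reinvestment Scheduler* (PRS) estimates gains, converts them into fractional shares, and follows the shares lazily. For $\varepsilon\in(0,1/8]$ and $\delta\in(0,1)$, set

$$\Lambda=\ln\frac{2KT}{\delta},\qquad \eta=\frac{\varepsilon^2}{3\Lambda},\qquad c=\frac1\eta,\qquad L=\frac{1+\varepsilon}{1-\varepsilon}\ln\frac K\varepsilon,\qquad \rho=\frac{1+2L}{1-4\varepsilon}.$$

### 4.1 Optimistic gain estimates

After $n$ updates in a segment, we have observations $z_0,\dots,z_{n-1}$. If $k=\lfloor\varepsilon n\rfloor\ge1$, define

$$d_n=\frac1{k^2}\sum_{j=n-k}^{n-1}(z_j-z_{j-k}),\qquad \beta_n=2B\sqrt{\Lambda/k^3}.$$

Let $\hat g(0)=1$ and

$$\hat g(n)=\min\Big\{\hat g(n-1),\ \frac1{n+1},\ (d_n+\beta_n)^+\Big\},\tag{1}$$

omitting the last entry when $k=0$. Write $\hat g_i(t)$ for the current estimate of slot $i$. Only differences of observations are used, so raw training losses suffice.

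### 4.2 Reinvestment and lazy execution

**Shares.** Each slot has a *credit* $x_i(t)$, which equals $c$ at the start of a segment. Given positive scores $U_i(t)$ with sum $U(t)$, set

$$p_i(t)=(1-\varepsilon)\frac{U_i(t)}{U(t)}+\frac\varepsilon K,\qquad x_i(t+1)=x_i(t)+p_i(t).\tag{2}$$

PRS uses the score

$$U_i(t)=x_i(t)\,\hat g_i(t)+1/T.$$

This approximates $n\,g(n)$, the slope of the learning curve against $\ln n$. It is negligible for a saturated adapter and compounds for one that keeps improving.

**Execution.** Let $r_i=x_i/(n_i+c)$. PRS keeps training its current slot $I$ until $\max_j r_j>(1+\eta)r_I$, and then moves to a maximizer. Appendix A gives the pseudocode.

## 5 Theoretical Analysis

**Theorem 1** (Guarantee of PRS)**.** *Under Assumptions 1–2, PRS makes $O(M\Lambda^2/\varepsilon^2)$ switches. With probability at least $1-\delta$, for all $\sigma\ge1$,*

$$V\ \ge\ \min\Big\{1,\frac\sigma\rho\Big\}\,\mathrm{OPT}_\sigma-O\Big(\frac{B\sqrt{\Lambda MT}}{\varepsilon^2}+\frac{M\Lambda^2}{\varepsilon^5}\Big).\tag{3}$$

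*For $\varepsilon=1/(8+\ln K)$, we have $\rho=2\ln K+2\ln\ln K+O(1)$. The regret is then $\tilde O(B\sqrt{MT}+M)$ whenever $\sigma\ge\rho$.*

PRS knows neither $M$ nor $\sigma$. From now on, $\tilde O$ refers to this choice of $\varepsilon$ and hides powers of $\Lambda$.

**Theorem 2** (Matching lower bounds)**.** *The following hold for every scheduler, randomized or not.*

*(i) (**Threshold**) For all large $K$, there are $\mu=\mu(K)>0$ and*
$$\rho^-=2\ln K-8\ln\ln K-O(1)$$
*with the following property. For arbitrarily large $T$, some distribution over noiseless instances with $M=O(K\ln^2K)$ gives*
$$\mathbb E V\le\mu T,\qquad \mathbb E\,\mathrm{OPT}_\sigma\ge\frac{\rho^-}{\sigma}\,\mu T\quad\text{for all }\sigma\ge1.$$
*This holds even if each curve is revealed when its segment starts.*

*(ii) (**Rate**) Let $s=\max\{\sigma,\rho\}$, $K\ge64s^2$ and $B>0$. Let $M=KE$ and $T=ED$ for integers $E\ge1$ and $D\ge\max\{2,B^2K^3\}$. On some instance,*
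$$\mathbb EV\le\min\{1,\sigma/\rho\}\,\mathrm{OPT}_\sigma-\Omega\big(B\sqrt{MT}/s^{7/2}\big).$$

By (i), regret is linear for every $\sigma<\rho^-$, and any guarantee $\mathbb EV\ge\alpha\,\mathrm{OPT}_\sigma-o(T)$ requires $\alpha\le\sigma/\rho^-$. Constant curves show that $\alpha\le1$. The best attainable fraction of the clairvoyant value is therefore

$$\min\Big\{1,\ \frac{\sigma}{2\ln K\pm O(\ln\ln K)}\Big\}.$$

By (ii), the $B\sqrt{MT}$ term is optimal up to logarithms whenever $\sigma$ is polylogarithmic in $K$.

**Corollary 1** (Admission and late detection)**.** *In either setting below, (3) holds with an extra $\tilde O(\tau M)$ in the additive term.*

*(i) All $K$ tenants are served, but only one adapter can be train-ready, and loading one stalls training for $\tau$ rounds.*

*(ii) Segment starts are reported up to $\tau$ rounds late, with no false reports.*

The next result needs no reports and no detectability assumption.

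**Theorem 3** (Unannounced changes)**.** *Suppose Assumptions 1–2 hold and segment starts are never announced. For every integer $W\ge1$, there is a deterministic scheduler such that, with probability at least $1-\delta$, for all $\sigma\ge1$,*

$$V\ge\frac{\sigma}{\sigma+\rho}\,\mathrm{OPT}_\sigma-\tilde O\big(BT/\sqrt W+MK(W+K)\big).$$

Taking $W=\lceil T^{2/3}\rceil$ and $\sigma=1$ gives the optimal ratio $(2+o(1))\ln K$, with a sublinear additive term for fixed $K$ and $M$.

**Proof outline.** Under (2), $\ln x_i$ grows at rate about $\hat g_i/U$. A slot's credit is always at least an $\varepsilon/K$ fraction of its age. After $\ln x_i$ has grown by $\ln(K/\varepsilon)$, the slot has therefore caught up with any earlier planner update. The value that update earns in the meantime is at most $L$ times a harmonic mean of future values of $U$. These harmonic means sum to at most $2\sum_tU(t)$, and concavity converts this into (3). The lower bound makes both steps tight at once. Full proofs are in Appendix B.

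## 6 Worst-Case Evaluation of Baselines

**Round-robin.** If one permanent tenant has $f(n)=\min\{1,n/T\}$ and all other curves are zero, round-robin earns $\mathrm{OPT}_K+O(1)$. It therefore needs $\sigma\ge K$ for sublinear regret. For $K=1000$, PRS with $\varepsilon=0.02$ needs only $\sigma\ge26$.

**Gain maximization.** Even exact optimization of total gain gives no guarantee on served quality.

**Proposition 1.** *For every integer $E\ge2$ dividing $T$, there is a two-slot instance on which any schedule that obtains a $1-\gamma$ fraction of the maximum total gain has $V\le8\sigma(\gamma+1/E)\,\mathrm{OPT}_\sigma$.*

*Proof.* Slot 1 holds a permanent tenant with gain $1/(2T)$ per update. Slot 2 receives a new tenant with gain $1/T$ every $T/E$ rounds. All curves start at zero and are capped at 1. The maximum total gain is 1, and obtaining $1-\gamma$ allows at most $2\gamma T$ updates of slot 1. The two qualities then never exceed $\gamma$ and $1/E$, so $V\le T(\gamma+1/E)/2$. Training only slot 1 shows that $\mathrm{OPT}_\sigma\ge T/(16\sigma)$. ∎

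## 7 Limitations

The results are theoretical, and no experiments were run. The threshold is sharp as $K$ grows, but its $\ln\ln K$ term is undetermined. For $K=5$, the bound does not improve on round-robin. Curves must be monotone and concave, and tenants' weights are constant within segments. Theorem 3 needs observations of quality itself, for example relative to the frozen base model. It does not bound switches, and it leaves open whether $\sigma=O(\ln K)$ gives sublinear regret without announcements.

## 8 Conclusion

Not knowing how long tenants will stay costs a factor of $(2+o(1))\ln K$, payable in either compute or served quality. For a fixed number of segments, unknown curves, noise and adapter loading add only sublinear terms. The optimal factor is attained by reinvesting in proportion to each adapter's improvement per doubling of its training.

## References

B. Awerbuch, Y. Azar, A. Fiat, and T. Leighton. Making commitments in the face of uncertainty: How to pick a winner almost every time. In *STOC*, 1996.

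H. B. Beytur, H. Vikalo, K. S. Chan, and G. de Veciana. Optimal resource allocation for ML model training and deployment under concept drift. arXiv:2512.12816, 2025.

R. Bhardwaj et al. Ekya: Continuous learning of video analytics models on edge compute servers. In *NSDI*, 2022.

A. Blum and K. Ravichandran. Nearly-tight approximation guarantees for the improving multi-armed bandits problem. In *ALT*, 2025.

N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 34, 2009.

H. Cai, Z. Zhou, and Q. Huang. Online resource allocation for edge intelligence with colocated model retraining and inference. arXiv:2405.16029, 2024.

D. Cruz-Uribe, C. J. Neugebauer, and V. Olesen. The one-sided minimal operator and the one-sided reverse Hölder inequality. *Studia Mathematica*, 116, 1995.

P. Dietz and D. Sleator. Two algorithms for maintaining order in a list. In *STOC*, 1987.

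B. Kalyanasundaram and K. Pruhs. Speed is as powerful as clairvoyance. *Journal of the ACM*, 47, 2000.

K. Knopp. Über Reihen mit positiven Gliedern. *Journal of the London Mathematical Society*, 3, 1928.

T. Li, J. Zhong, J. Liu, W. Wu, and C. Zhang. Ease.ml: Towards multi-tenant resource sharing for machine learning workloads. *PVLDB*, 11, 2018.

Y. Li, J. Guo, Y. Li, Z. Tang, T. Wang, and W. Jia. Adaptive fine-tuning scheduler for multi-tenant edge LLM via convergence-aware bandits. In *NeurIPS*, 2026.

A. M. Metelli, F. Trovò, M. Pirola, and M. Restelli. Stochastic rising bandits. In *ICML*, 2022.

J. Seznec, P. Ménard, A. Lazaric, and M. Valko. A single algorithm for both restless and rested rotting bandits. In *AISTATS*, 2020.

F. Wu and L. Zhang. Proportional response dynamics leads to market equilibrium. In *STOC*, 2007.

# A Detailed Pseudocode

**Algorithm 1:** PRS. **Input:** $K,T,B,\varepsilon,\delta$. For $t=1,\dots,T$:

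1. For each slot $i$ that starts a segment, clear its observations and set $(n_i,x_i,\hat g_i)\leftarrow(0,c,1)$.
2. For all $i$, compute $U_i=x_i\hat g_i+1/T$, the share $p_i$ from (2), and $r_i=x_i/(n_i+c)$.
3. If $t=1$ or $\max_jr_j>(1+\eta)r_I$, select $I\in\arg\max_jr_j$.
4. Update slot $I$, record the observation, increment $n_I$, and recompute $\hat g_I$ by (1).
5. Set $x_i\leftarrow x_i+p_i$ for all $i$.

# B Technical Proofs

## B.1 The Reinvestment Inequality

The lemmas in B.1 and B.2 are deterministic and hold on every sample path.

**Lemma 1** (Harmonic maximal inequality)**.** *For positive $U(1),\dots,U(T)$, let*
$$H(t)=\max_{t\le v\le T}\frac{v-t+1}{\sum_{u=t}^v1/U(u)}.$$
*Then $\sum_tH(t)\le2\sum_tU(t)$.*

*Proof.* Fix $\lambda>0$. Every $t$ with $H(t)>\lambda$ starts an interval $J$ with $\sum_{u\in J}\lambda/U(u)<|J|$. For this interval, $|J|\le\sum_{u\in J}(2-\lambda/U(u))$. Repeatedly take the interval of the earliest such $t$ not yet covered. The chosen intervals are disjoint, so
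$$\#\{t:H(t)>\lambda\}\le\sum_u\big(2-\lambda/U(u)\big)^+.$$
Integrating over $\lambda>0$ proves the claim. ∎

**Lemma 2** (Reinvestment)**.** *Partition each slot's timeline into intervals, called pieces. Let $x_i$ follow (2) for arbitrary positive scores, restarting at $c$ on each piece. Let $h_i(t)\ge0$ be non-increasing on each piece, with $h_i(t)x_i(t)\le U_i(t)$.*

*Let $q_i(t)\ge0$ satisfy $\sum_iq_i(t)\le1$, and let $Q_i(t)$ be the sum of $q_i$ over the earlier rounds of the current piece. Then*
$$\sum_{i,t}h_i(t)Q_i(t)\le\sum_{i,t}h_i(t)x_i(t)+2L\sum_tU(t).$$

*Proof.* Consider a piece of slot $i$ that starts at $a$. For $t\le u$ in this piece, call $t$ *uncovered at $u$* if $x_i(u)<t-a+1$. At most $x_i(u)$ rounds fail this condition, so
$$Q_i(u)\le x_i(u)+\sum_{t\text{ uncovered at }u}q_i(t).\tag{4}$$

Fix $t$. Since $x_i$ increases, the rounds at which $t$ is uncovered form an interval $[t,v]$, if there are any. Write $x_i(v+1)=x_i(v)+p_i(v)$ even if the piece ends at $v$. Then
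$$x_i(v+1)<t-a+2,\qquad x_i(t)\ge c+\frac{\varepsilon(t-a)}K\ge\frac\varepsilon K(t-a+2).$$
Since $p_i\le1\le\varepsilon x_i$,
$$\ln\frac{x_i(u+1)}{x_i(u)}\ge\frac{p_i(u)}{x_i(u)+p_i(u)}\ge\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{h_i(u)}{U(u)}.$$
The logarithms telescope to at most $\ln(K/\varepsilon)$. Hence $\sum_{u=t}^vh_i(u)/U(u)\le L$.

On $[t,v]$, the non-increasing function $h_i$ is a nonnegative combination of indicators of prefixes $[t,v']$. Each prefix satisfies $v'-t+1\le H(t)\sum_{u=t}^{v'}1/U(u)$. Therefore
$$\sum_{u=t}^vh_i(u)\le H(t)\sum_{u=t}^v\frac{h_i(u)}{U(u)}\le LH(t).$$

Multiply (4) by $h_i(u)$ and sum over $i$ and $u$. The uncovered terms contribute at most $L\sum_tH(t)\sum_iq_i(t)$. Lemma 1 finishes the proof. ∎

## B.2 Lazy Execution

**Lemma 3.** *PRS maintains $x_i\le e^{2\varepsilon}(n_i+c)$ and makes at most $M+12M\Lambda^2/\varepsilon^2$ switches.*

*Proof.* Put $m_i=n_i+c$, $\nu=\Lambda/\varepsilon$, $\gamma=(1+\eta)^3$, and
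$$\Psi=\sum_im_ir_i^\nu=\sum_ix_i^\nu m_i^{1-\nu}.$$
Let $R=\max_jr_j$ just before an update. The trained slot satisfies $r_I\ge R/(1+\eta)$.

Interpolate the round's changes to $x$ and $m$ linearly over a unit interval. Each coordinate is at least $c=1/\eta$, so it grows by a factor of at most $1+\eta$. With $A=(1+\eta)R$, we thus have $r_j\le A$ for all $j$ and $r_I\ge A/\gamma$ throughout. The derivative of $\Psi$ is
$$\nu\sum_jp_jr_j^{\nu-1}-(\nu-1)r_I^\nu\ \le\ \nu A^{\nu-1}-(\nu-1)(A/\gamma)^\nu\ \le\ \gamma^{\nu(\nu-1)}\ \le\ e^{\varepsilon\nu}.$$
The second inequality maximizes over $A$, with the maximum at $A=\gamma^\nu$. The third uses $3\eta\nu=\varepsilon$.

Each segment start adds at most $c$ to $\Psi$, so $c\,r_i^\nu\le\Psi\le Mc+Te^{\varepsilon\nu}$. Since $M+T\le2KT\le e^{\varepsilon\nu}$, it follows that $r_i\le e^{2\varepsilon}$.

Now consider two consecutive selections in Step 3 with no segment start between them. At most $M$ consecutive pairs are excluded by this condition. Let $I$ be the first selected slot and $j$ the second. The ratio $r_j/r_I$ rose from at most 1 to more than $1+\eta$. Neither $m_j$ nor $x_I$ decreased, so $\ln x_j+\ln m_I$ rose by more than $\ln(1+\eta)\ge\eta/2$.

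The total growth of $\sum_i(\ln x_i+\ln m_i)$ within segments is at most $2M\ln(1+T)\le2M\Lambda$. There are therefore at most $4M\Lambda/\eta=12M\Lambda^2/\varepsilon^2$ such pairs. ∎

## B.3 Concentration and Linearization

Define
$$\operatorname{err}(n)=\min\Big\{1,\ 16B\sqrt{\frac{\Lambda}{\varepsilon^3(n+1)}}\Big\}+\frac{2c}{n+1}.$$

**Lemma 4.** *With probability at least $1-\delta$, the following holds for every slot and round. If the slot has curve $f$, count $n$ and credit $x$, then for all real $y\ge0$,*
$$f(y)-f(n)\le\hat g(n)\big(y-(1-4\varepsilon)x\big)+\operatorname{err}(n).\tag{5}$$

*Proof.* The noise terms of successive updates in a segment, padded with zeros, form a sub-Gaussian martingale difference sequence. The noise in $d_n$ has variance proxy $2B^2/k^3$, so its absolute value exceeds $\beta_n$ with probability at most $2e^{-\Lambda}$. There are at most $KT$ pairs of a segment and a positive count. With probability at least $1-\delta$, no such deviation occurs.

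The noiseless part of $d_n$ is an average of gains with indices in $[n-2k,n-2]$. Also, $g(n)\le1/(n+1)$ by concavity. Hence $\hat g(n)\ge g(n)$ for every $n$, and $\hat g(n)\le g(n-2k)+2\beta_n$ when $k\ge1$.

For every $n$, concavity and $n\hat g(n)\le1$ give
$$f(y)-f(n)\le\hat g(n)\,y\le\hat g(n)(y-n)+1.\tag{6}$$

If $k\ge1$, put $m=n-2k\ge(1-2\varepsilon)n$. Then
$$f(y)-f(n)\le\hat g(n)(y-m)+2n\beta_n,\tag{7}$$
by the following three cases.

- If $y\ge n$, the left side is at most $g(n)(y-n)$.
- If $m\le y<n$, the left side is nonpositive.
- If $y<m$, it is at most $f(y)-f(m)\le-g(m)(m-y)\le-(\hat g(n)-2\beta_n)(m-y)$.

When $k\ge1$, we have $k\ge\varepsilon n/2$, so $2n\beta_n\le16B\sqrt{\Lambda/(\varepsilon^3(n+1))}$. Use the better of (6) and (7). When $k=0$, use (6) and $1\le c/(n+1)$.

Finally, Lemma 3 gives $(1-2\varepsilon)n\ge(1-4\varepsilon)x-c$, and (1) gives $c\,\hat g(n)\le c/(n+1)$. These bounds yield (5). ∎

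## B.4 Completion of the Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Lemma 3 bounds the switches. We next sum the errors in (5).

A segment of age $j$ has $x\ge\varepsilon j/K$ and $n\ge\frac34x-c$. Thus $n\ge\varepsilon j/(2K)$ once $j\ge4cK/\varepsilon$. Since $c\ge\Lambda$, every segment satisfies
$$\sum_t\hat g_i(t)\le\sum_t\frac1{n_i(t)+1}=O(cK/\varepsilon).\tag{8}$$
A segment of length $D$ therefore has total error $O\big(c^2K/\varepsilon+B\sqrt{\Lambda KD}/\varepsilon^2\big)$. The lengths sum to $KT$, so Cauchy–Schwarz gives
$$\mathcal E:=\frac1K\sum_{i,t}\operatorname{err}(n_i(t))=O\Big(\frac{M\Lambda^2}{\varepsilon^5}+\frac{B\sqrt{\Lambda MT}}{\varepsilon^2}\Big).$$

Work on the event of Lemma 4, and put
$$S=\frac{1-4\varepsilon}K\sum_{i,t}\hat g_i(t)x_i(t).$$
Let the planner allocate $q_i(t)/\sigma$. Apply (5) with $y=Q_i(t)/\sigma$, sum, and use Lemma 2 with $h=\hat g$. Since $\sum_tU(t)=\sum_{i,t}\hat g_ix_i+K$,
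$$\mathrm{OPT}_\sigma-V\le\Big(\frac\rho\sigma-1\Big)S+\frac\rho\sigma+\mathcal E.\tag{9}$$

If $\sigma\ge\rho$, the right side is at most $1+\mathcal E$.

If $\sigma<\rho$, apply (5) with $y=0$ to obtain $S\le V+\mathcal E$. Then (9) gives $\mathrm{OPT}_\sigma\le(\rho/\sigma)(V+\mathcal E+1)$. Both cases imply (3). ∎

*Proof of Corollary 1.* (i) Freeze PRS during stalls, apart from resets, and repeat Step 3 with the current ratios when a stall ends. Each load follows a selection or a segment start. The counting argument of Lemma 3 is unchanged, so there are $Z=\tilde O(\tau M)$ stalled rounds.

Apply the preceding proof to the other rounds. The planner earns at most $Z$ during stalls. It also makes at most $Z$ updates during stalls, which must be added to $y$ in (5). By (8), each adds $O(c/\varepsilon)$ to (9). The total extra term is $\tilde O(\tau M)$.

(ii) Reset on reports and use the reported segments as pieces. Lemmas 2 and 3 and bound (8) are unaffected. Call a slot-round *stale* if the slot has an unreported change. There are at most $M\tau$ stale slot-rounds, and they form a suffix of each piece.

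Before that suffix, the observations follow $f(k_0+\cdot)$, where $k_0$ counts updates made between the change and its report. Lemma 4 applies to this shifted curve. The planner has a head start of at most $\tau$ updates per piece, which adds $O(\tau Mc/\varepsilon)$ to (9) by (8).

In a stale slot-round, qualities lie in $[0,1]$ and $\hat gx\le2c$. Both uses of (5) therefore remain valid with error $1+2c$. ∎

## B.5 Proof of Theorem 2

**Part (i): construction.** Put
$$\ell=\ln K,\quad m=\lceil\ell^2\rceil,\quad\theta=1-\frac1m,\quad J=\lceil m\ln\ell\rceil,\quad N=mJ,\quad A=2\ell-8\ln\ell.$$
Let $D$ be a multiple of $m^N$. Phase $k\in\{0,\dots,N-1\}$ lasts $D\theta^k$ rounds, so $T=mD(1-\theta^N)$.

Form $J+1$ groups of $\lfloor K/(J+1)\rfloor$ slots. At the start of phase $k$, fill group $k\bmod(J+1)$ with a cohort of tenants whose curve is
$$f(n)=\min\{1,\ w\theta^{-2k}n\},\qquad w=\frac{\theta^{2N}}{mD}.$$
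The cap is not reached within $T$ updates. Vacant slots have the zero curve.

For $j<J$, a member of cohort $k$ that is present in phase $k+j$ stays for the next phase with probability $\theta\big(1-\frac Am\theta^{2j}\big)$, independently of everything else. All members leave after phase $k+J$. There are $O(mK)$ segments.

The probability of reaching phase $k+j$ is $\theta^jP_j$, where
$$P_j=\prod_{l<j}\Big(1-\frac Am\theta^{2l}\Big),\qquad P_j-P_{j+1}=\frac Am\theta^{2j}P_j.$$

**The scheduler's value.** Suppose a member of cohort $k$ is present in phase $k+j$. Given the history, its expected remaining lifetime is at most
$$\sum_{l=j}^JD\theta^{k+l}\,\frac{\theta^lP_l}{\theta^jP_j}=D\theta^{k-j}\,\frac mA\cdot\frac{P_j-P_{J+1}}{P_j}\le D\theta^{k-j}\frac mA.$$

An update contributes its gain times the remaining lifetime to $KV$. Any update in phase $h=k+j$ therefore contributes at most $wD\theta^{-h}m/A$ in expectation, whichever tenant receives it. Phase $h$ has $D\theta^h$ rounds, so
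$$\mathbb EV\le\frac{NwD^2m}{AK}=:\mu T.$$
Both $wD^2$ and $T$ are proportional to $D$. Hence $\mu$ depends only on $K$.

**The planner's value.** We have $\theta^J=\Theta(1/\ell)$. Using $\ln(1-u)\ge-u/(1-u)$,
$$\ln P_J\ge-\frac{A}{m(1-\theta^2)(1-A/m)}=-\frac A2-O(1).$$
A tenant thus reaches its last phase with probability $\Omega(\ell^3/K)$. A cohort has $\Omega(K/(\ell^2\ln\ell))$ independent members. The probability that none reaches its last phase is at most $\exp(-\Omega(\ell/\ln\ell))=O(1/\ell)$.

In each phase $k<N-J$, let the planner train such a survivor from cohort $k$, if one exists. This contributes to $K\,\mathrm{OPT}_\sigma$ at least
$$\frac{D\theta^k}\sigma\cdot w\theta^{-2k}\cdot\sum_{l=1}^JD\theta^{k+l}=\frac{wD^2m}\sigma\,\theta(1-\theta^J).$$
Summing over the $N(1-1/m)$ such phases gives
$$\mathbb E\,\mathrm{OPT}_\sigma\ge\big(1-O(1/\ell)\big)\frac A\sigma\,\mu T=\frac{A-O(1)}\sigma\,\mu T.$$
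This proves (i).

**Part (ii).** Restart all slots in each of $E$ epochs of length $D$. Put
$$b=\frac{8sD}K,\qquad w=\frac B{3s\,b^{3/2}}.$$
In each epoch, an independent uniformly chosen slot has curve $\min\{1,wn\}$, and the others have curve zero. The noise is $\mathcal N(0,B^2)$. Since $D\ge B^2K^3$, we have $wD\le1$. Hence
$$\mathrm{OPT}_1=\frac EK\cdot\frac{wD(D-1)}2=\Omega\Big(\frac{B\sqrt{MT}}{s^{5/2}}\Big),\qquad\min\Big\{1,\frac\sigma\rho\Big\}\mathrm{OPT}_\sigma=\frac{\mathrm{OPT}_1}s.$$

Fix an epoch and condition on the earlier ones. Let $\mathcal A_i$ be the event that slot $i$ receives more than $b$ updates. Let $\mathbb P_i$ be the law when $i$ is chosen, and $\mathbb P_0$ the law when all curves are zero. Counting updates gives
$$\frac1K\sum_i\mathbb P_0(\mathcal A_i)\le\frac D{Kb}=\frac1{8s}.$$

The event $\mathcal A_i$ is determined by the first $\lfloor b\rfloor$ observations of slot $i$, the other slots' observations, and the scheduler's randomness. The KL divergence between the two laws of these data is at most $w^2b^3/(6B^2)=1/(54s^2)$. By Pinsker's inequality, $\mathbb P_i(\mathcal A_i)\le\mathbb P_0(\mathcal A_i)+1/(8s)$.

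The chosen slot therefore receives more than $b$ updates with probability at most $1/(4s)$. Otherwise the scheduler earns at most a fraction $2b/D=16s/K\le1/(4s)$ of the epoch's optimum. Thus $\mathbb EV\le\mathrm{OPT}_1/(2s)$ on average over instances, and hence on some instance. The shortfall is at least $\mathrm{OPT}_1/(2s)$, which proves (ii). ∎

## B.6 Proof of Theorem 3

**Scheduler.** Let $\beta=B\sqrt{2\Lambda/W}$. To form $U_i(t)$, add $\beta$ to the mean of the last $W$ observations of slot $i$, clip to $[0,1]$, and add $1/T$. Use $U_i(t)=1$ until $W$ observations exist. Compute the shares $p_i(t)$ from (2). Update the slot with the largest *deficit*, defined as cumulative share minus cumulative updates since round 1.

Before each update the deficits sum to 1, so the largest is positive. After the update they all exceed $-1$ and sum to 0. On any time interval, a slot therefore receives at least its total share minus $K$ updates.

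**Pieces.** For the analysis only, split each segment into a *head*, consisting of its first $G=\lceil K(W+K+c)/\varepsilon\rceil$ rounds or the whole segment if shorter, and the remaining *tail*. Use these as the pieces of Lemma 2. Put $h_i(t)=0$ on heads and $h_i(t)=g(n_i(t))$ on tails, where $g$ is the true gain.

On a tail,
$$n\ge\varepsilon G/K+(x-c)-K\ge x+W,$$
so the last $W$ observations all come from the current segment. By a union bound over at most $KT$ windows, with probability at least $1-\delta$ every window has average noise at most $\beta$ in absolute value. On this event, every tail round satisfies
$$x\,g(n)\le(n-W)\,g(n)\le f(n-W)\le U_i\le f(n)+2\beta+1/T.$$
Lemma 2 therefore applies, and
$$\sum_tU(t)\le KV+2\beta KT+K+MG.\tag{10}$$

**Comparison.** On a tail, the planner's count is at most $G+Q_i(t)/\sigma$. By concavity and $n\ge x$, its quality exceeds the scheduler's by at most
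$$h_i(t)\big(G+Q_i(t)/\sigma-x_i(t)\big).$$
At age $j$ of a tail we have $n\ge\varepsilon j/K$. The gains are non-increasing and sum to at most 1, so $\sum_th_i(t)\le\lceil K/\varepsilon\rceil$ on each tail. On heads, the planner's total advantage is at most $MG$.

Lemma 2 and $\sigma\ge1$ now give
$$K(\mathrm{OPT}_\sigma-V)\le MG\big(1+\lceil K/\varepsilon\rceil\big)+\frac{2L}\sigma\sum_tU(t).$$
Insert (10) and divide by $K(1+2L/\sigma)$ to obtain
$$V\ge\frac\sigma{\sigma+2L}\,\mathrm{OPT}_\sigma-O\big(\beta T+MG/\varepsilon\big).$$
Since $2L\le\rho$, the theorem follows. ∎
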